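# Joint Posterior Sampling of All Latent Variables Using SGLD–Gibbs: The Jensen Gap Is Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Langevin dynamics with Gibbs updates (SGLD–Gibbs) stores one latent variable for each of $n$ observations, and these were drawn at many different past values of the global parameter. Existing scaling limits describe the parameter together with one latent variable. We ask whether the whole state is a draw from the joint posterior. We prove that its total variation distance from the joint posterior converges to the distance between two explicit Gaussian laws of fixed dimension. With one Gibbs draw per visit and Bernstein–von Mises tuning, the limit is zero: the noise that the draws put into the gradient exactly cancels their staleness. If several draws are averaged to reduce that noise, the limit is positive for every choice of the tuning constants. The same holds for any regular unbiased gradient estimator with smaller variance than the single draw. The exact sampler reaches the joint posterior in a bounded number of epochs after one initial sweep. From fixed initial labels it has a cutoff, which we locate between $\frac12\log n$ and $\log n$ epochs.

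## 1. Introduction

Many quantities of interest in a latent variable model depend on all the latent variables together. Examples are the size of a cluster, the number of false discoveries, and a total over imputed values. SGLD–Gibbs combines stochastic gradient Langevin dynamics (Welling & Teh, 2011) with conditional draws of the latent variables in each minibatch. Its state contains a value of every latent variable, so it appears to supply posterior samples of such quantities at no extra cost.

Wang & Huggins (2026) derived the scaling limit of this algorithm and used it for tuning. In their limit, a fixed latent variable is independent of the global parameter and has the correct stationary law for all tuning constants. The draws affect the parameter through an extra gradient variance $M_\star/S$, where $S$ is the number of draws averaged at each visit. They call $M_\star$ the *Jensen gap* and weigh its reduction against the cost of more draws.

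This does not settle the behavior of the whole latent vector. In the recommended regime, both the relaxation time of the parameter and the age of a stored variable are of the order of one epoch. A typical stored variable was therefore drawn at a parameter that differs from the current one by order $n^{-1/2}$. That error is invisible in one coordinate, but it has an effect of order one on $n$ coordinates.

In this work we determine the law of the full state in total variation (Theorem 3.2). We then characterize the gradient estimators and tunings for which it is asymptotically the joint posterior (Theorem 3.4). Such samplers exist, and every one of them has gradient noise that contains the entire Jensen gap. We also find how long they take to mix (Theorem 3.6). The assumptions are local, the model may be misspecified, and the minibatch may have any size $o(n)$, including one.

### 1.1 Related Work and Alternative Approaches

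The closest results are the weak limits of Wang & Huggins (2026) and, without latent variables, Negrea et al. (2023). Balancing minibatch noise against injected noise goes back to Ahn et al. (2012). Loaiza-Maya et al. (2024) and Baek et al. (2024) also build Langevin gradients from latent draws, and the latter correct the resulting covariance of the global parameter. Non-asymptotic bounds for SGLD (Li & Wang, 2025; Paulin & Whalley, 2026) control the parameter when gradient noise is small relative to injected noise. Here the two are of the same order. We know of no earlier result on the joint law of the parameter and the stored latent vector.

For exact Gibbs samplers, Kamatani (2014) and Ascolani & Zanella (2024) derive mixing results from Bayesian asymptotics, and Jonasson (2026) proves cutoff for mean-field chains that include some mixture samplers. Zhou et al. (2021) refresh only a fraction of the latent variables at each step. These samplers preserve the posterior by construction, which SGLD–Gibbs does not. The requirement that imputations carry the right amount of parameter uncertainty is familiar from Rubin (1987).

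## 2. Preliminaries and Problem Setup

### 2.1 Latent Variable Models

The observations $X_1,X_2,\dots$ are i.i.d. from a law $P_\star$. The model is $p(X,z\mid\theta)$ with $\theta\in\mathbb R^d$ and prior $\pi_0$. The latent variable $z$ may be discrete or continuous. Write

$$\ell(\theta;X)=\log p(X\mid\theta),\qquad q_\theta(z\mid X)=p(z\mid X,\theta),\qquad s_\theta=\nabla_\theta\log q_\theta .$$

Let $\theta_\star$ be a nondegenerate local maximizer of $\mathbb E\,\ell(\theta;X)$, let $U$ be a small closed ball around it, and let $\hat\theta$ be the critical point of the log-likelihood in $U$. The target is the joint posterior of $\theta$ and $\mathbf z=(z_1,\dots,z_n)$,

$$\Pi_n(d\theta,d\mathbf z)\propto \mathbf 1_U(\theta)\,\pi_0(\theta)\prod_{i=1}^n p(X_i,z_i\mid\theta)\,d\theta\,d\mathbf z .$$

The factor $\mathbf 1_U$ selects one mode. If the posterior is consistent, it changes the target by $o(1)$ in total variation.

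In population expectations, $X\sim P_\star$ and an omitted parameter is $\theta_\star$. Thus

$$I_\star=\mathbb E[\nabla\ell\,\nabla\ell^\top],\qquad J_\star=-\mathbb E[\nabla^2\ell],\qquad M_\star=\mathbb E[ss^\top].$$

All statements about the algorithm are conditional on the data.

### 2.2 SGLD with Gibbs Updates

A *gradient rule* specifies what happens when observation $X$ is visited at parameter $\theta$. We draw $\omega=(z,\omega')$ from a density $r_\theta(\cdot\mid X)$ whose $z$-marginal is $q_\theta(\cdot\mid X)$. We store $z$ and compute an estimate $g_\theta(X,\omega)$ with conditional mean $\nabla\ell(\theta;X)$. Set $G=\mathbb E[gg^\top]$.

*Rule $S$* averages $\nabla_\theta\log p(X,z^{(j)}\mid\theta)$ over $S$ independent draws and stores the first. *Rule $\infty$* uses $g_\theta=\nabla\ell$ and stores one draw. For these rules $G=I_\star+M_\star/S$.

Iteration $k$ visits $b$ independent uniform indices $I_v$ in turn, with a fresh draw $\omega_v$ at each visit. It then sets

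$$\theta_{k+1}=\theta_k+\frac h2\Gamma\Big(\frac1n\nabla\log\pi_0(\theta_k)+\frac1b\sum_{v\in\text{batch }k}g_{\theta_k}(X_{I_v},\omega_v)\Big)+\sqrt{h/\beta}\;\Gamma^{1/2}\xi_k ,$$

where $\xi_k\sim\mathcal N(0,\mathrm{Id})$. The vector $\mathbf z_k$ holds the most recently stored value for each observation. A *sweep start* draws $z_{i,0}\sim q_{\theta_0}(\cdot\mid X_i)$ independently.

### 2.3 Scaling Regime and Known Limit

We use the regime recommended by Wang & Huggins (2026):

$$h=4w_1b/n,\qquad \beta=n/w_2,\qquad \epsilon:=b/n\to0 .$$

The *tuning constants* $w_1,w_2>0$ and $\Gamma\succ0$ are fixed. Put $D=2w_1\Gamma$ and $\vartheta=\sqrt n(\theta-\hat\theta)$. Iteration $k$ occurs after $\epsilon k$ epochs.

For rule $S$, their limit for $\vartheta$ is an Ornstein–Uhlenbeck process with drift $-DJ_\star\vartheta$ per epoch. Its stationary covariance $\Sigma$ is the unique solution of

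$$DJ_\star\Sigma+\Sigma J_\star D=2w_2D+DGD. \tag{1}$$

We use (1) to define $\Sigma$ for every rule. Then $\Sigma=J_\star^{-1}$ if and only if

$$w_1G\Gamma=(1-w_2)\,\mathrm{Id}. \tag{2}$$

We call (2) *Bernstein–von Mises (BvM) tuning*. The standard choice is $\Gamma=G^{-1}$ with $w_1+w_2=1$.

## 3. Main Results

Throughout this section we impose Assumptions A.1 and A.2, and each conclusion holds for almost every data sequence. The assumptions and proofs are in the appendices.

### 3.1 Limit objects and information matrices

The part of the gradient noise explained by the stored draw is

$$e_\theta(X,z)=\mathbb E_\theta[g_\theta\mid X,z]-\nabla\ell(\theta;X).$$

Under rule $S$ we have $e_\theta=s_\theta/S$.

Let $y_\theta\in\mathbb R^{d'}$, with $d'\le 2d$, be a fixed linear function of $(s_\theta,e_\theta)$. Choose it so that its coordinates at $\theta_\star$ form an orthonormal basis of the span in $L^2$ of the coordinates of $s$ and $e$. With $C_s=\mathbb E[ys^\top]$ and $C_e=\mathbb E[ye^\top]$, we have

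$$s=C_s^\top y,\qquad e=C_e^\top y,\qquad M_\star=C_s^\top C_s .$$

Define

$$Q_n=\bigotimes_{i=1}^n q_{\hat\theta}(\cdot\mid X_i),\qquad Y_n(\mathbf z)=\frac1{\sqrt n}\sum_{i=1}^n y_{\hat\theta}(X_i,z_i).$$

Let $\gamma$ be the centered Gaussian law of a pair $(\vartheta,Y)\in\mathbb R^{d+d'}$ with $\operatorname{Var}\vartheta=\Sigma$, $\operatorname{Cov}(Y,\vartheta)=\Xi$ and $\operatorname{Var}Y=V$, where

$$\Xi=(C_s\Sigma+C_eD)(\mathrm{Id}+J_\star D)^{-1},\qquad V=\mathrm{Id}+\tfrac12\big(C_s\Xi^\top+\Xi C_s^\top\big). \tag{3}$$

Let $\gamma_\star$ be the law under which $\vartheta\sim\mathcal N(0,J_\star^{-1})$ and $Y\mid\vartheta\sim\mathcal N(C_s\vartheta,\mathrm{Id})$. Its corresponding blocks are $\Xi_\star=C_sJ_\star^{-1}$ and $V_\star=\mathrm{Id}+C_sJ_\star^{-1}C_s^\top$.

The next definition expresses that a law depends on the $n$ latent variables only through $Y_n$, asymptotically. Let $\|\cdot\|$ be the total mass norm, so that $d_{\rm TV}(\mu,\nu)=\frac12\|\mu-\nu\|$. Let $\mathfrak m=d\vartheta\otimes\mathcal N(0,\mathrm{Id}_{d'})$. For $\phi\in C_c(\mathbb R^{d+d'})$, put

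$$\Lambda_n\phi=\phi(\vartheta,Y_n(\mathbf z))\,d\vartheta\,Q_n(d\mathbf z).$$

**Definition 3.1.** Laws $\nu_n$ of $(\vartheta,\mathbf z)$ *reduce to* the law $f\,d\mathfrak m$ if

$$\limsup_n\|\nu_n-\Lambda_n\phi\|\le\|f-\phi\|_{L^1(\mathfrak m)}\quad\text{for all }\phi\in C_c .$$

They do so *independently of* a random element $\mathcal R_n$ if the same inequality holds for the joint law with $\mathcal R_n$, with $\Lambda_n\phi$ replaced by $\Lambda_n\phi\otimes\mathcal L(\mathcal R_n)$.

### 3.2 Joint limit for the parameter and all latent variables

**Theorem 3.2 (Joint Bernstein–von Mises theorem).** *There is $c_0>0$ with the following property. Let the initial value $\theta_0$, which may depend on $n$ and the data, and the run length $t_n=\epsilon k_n$ satisfy*

$$\theta_0\to\theta_\star,\qquad t_n\to\infty,\qquad t_n=o(n),\qquad e^{-c_0t_n}|\vartheta_0|^2\to0. \tag{4}$$

*Assume either a sweep start, or that $\mathbf z_0$ is arbitrary and $t_n-\log n\to\infty$. Then the law $\mu_n$ of $(\vartheta_{k_n},\mathbf z_{k_n})$ reduces to $\gamma$, and $\Pi_n$ reduces to $\gamma_\star$. Consequently:*

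1. *$d_{\rm TV}(\mu_n,\Pi_n)\to d_{\rm TV}(\gamma,\gamma_\star)$.*
2. *The distance between the two laws of $\mathbf z$ tends to $d_{\rm TV}(\mathcal N(0,V),\mathcal N(0,V_\star))$.*
3. *If $l_n/n\to\alpha\in[0,1]$, the distance between the two laws of $(\vartheta,z_1,\dots,z_{l_n})$ tends to the distance between the laws of $(\vartheta,\sqrt\alpha\,Y+\sqrt{1-\alpha}\,Z)$ under $\gamma$ and $\gamma_\star$. Here $Z$ is an independent standard normal vector.*

If $|\vartheta_0|$ is bounded and the start is a sweep, $t_n$ may diverge arbitrarily slowly. A number of epochs independent of $n$ then suffices for any fixed accuracy. Part 3 with $\alpha=0$ shows that, under BvM tuning, every rule is exact for the parameter together with $o(n)$ latent variables. The rules can be told apart only by a positive fraction of the latent vector.

**Corollary 3.3 (Stationarity).** *The same conclusions hold for any invariant laws $\mu_n$ of the algorithm whose $\theta$-marginals converge weakly to $\delta_{\theta_\star}$.*

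### 3.3 Parameter tuning and uncertainty quantification

Call the sampler *jointly exact* if $\gamma=\gamma_\star$, that is, if $d_{\rm TV}(\mu_n,\Pi_n)\to0$.

**Theorem 3.4 (The Jensen gap is necessary).** *The sampler is jointly exact if and only if it has BvM tuning and*

$$\mathbb E[g\mid X,z]=\nabla_\theta\log p(X,z\mid\theta_\star)\quad\text{almost surely.} \tag{5}$$

*Condition (5) holds for rule $1$, and it implies $G\succeq I_\star+M_\star$. If $M_\star\ne0$ and $2\le S\le\infty$, no tuning of rule $S$ makes even the two separate marginals, of $\theta$ and of $\mathbf z$, both asymptotically exact.*

The mechanism is visible in the cross-covariance. Under BvM tuning, (3) becomes

$$\Xi=\Xi_\star-C_s(J_\star+D^{-1})^{-1}+C_e(J_\star+D^{-1})^{-1}. \tag{6}$$

The negative term is the correlation lost because the stored variables are stale. The positive term is the correlation gained because each stored variable moved the parameter when it was drawn. With one draw the two cancel. With $S$ draws only a fraction $1/S$ of the loss is recovered.

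If $I_\star+M_\star$ is invertible, every jointly exact sampler has $D\preceq2(1-w_2)(I_\star+M_\star)^{-1}$, with equality for rule $1$. So at a given temperature, the single draw has the largest relaxation rates (the eigenvalues of $DJ_\star$) among all jointly exact rules.

**Corollary 3.5 (Sums of latent variables).** *Let $\varphi(X,z)$ be bounded, and put $v_\varphi=\mathbb E\operatorname{Var}(\varphi\mid X)$ and $c_\varphi=\mathbb E[\varphi s]$. Under $\Pi_n$,*

$$T_n=\frac1{\sqrt n}\sum_{i=1}^n\big\{\varphi(X_i,z_i)-\mathbb E_{\hat\theta}[\varphi\mid X_i]\big\}\Rightarrow\mathcal N\big(0,\;v_\varphi+c_\varphi^\top J_\star^{-1}c_\varphi\big).$$

*Under $\mu_n$, with rule $S$ and BvM tuning, $T_n$ is asymptotically centered normal with variance smaller by*

$$(1-1/S)\,c_\varphi^\top(J_\star+D^{-1})^{-1}c_\varphi .$$

| Rule | Tuning | $\theta$ with $o(n)$ latent variables | Full state |
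|---|---|---|---|
| $S=1$ | BvM | exact | exact |
| $2\le S\le\infty$ | BvM | exact | inexact; sums underdispersed |
| any | not BvM | inexact | inexact |

*Table 1. Asymptotic agreement with the posterior when $M_\star\neq0$.*

### 3.4 Mixing from fixed initial latent variables

Suppose now that $z_{i,0}=z^0(X_i)$ for a fixed measurable map $z^0$. Let $q^0_\theta(X)$ be the mass that $q_\theta(\cdot\mid X)$ gives to the point $z^0(X)$, and let $\Phi$ be the standard normal distribution function.

**Theorem 3.6 (Cutoff).** *Let the sampler be jointly exact, let $|\vartheta_0|$ be bounded, and write $d_n=d_{\rm TV}(\mu_n,\Pi_n)$.*

1. *If $q^0_\theta\equiv0$, as for continuous latent variables, and $t_n-\log n\to c$, then $d_n\to1-\exp(-e^{-c})$.*
2. *If $\mathbb E\sup_U1/q^0_\theta<\infty$ and $t_n-\frac12\log n\to c$, then $d_n\to2\Phi(\tau e^{-c}/2)-1$, where $\tau^2=\mathbb E[1/q^0]-1$.*
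3. *Suppose that $P_\star(q^0\le u)=u^{\rho+o(1)}$ as $u\downarrow0$ for some $\rho\in(0,1)$, and that $\mathbb E\sup_U|\nabla\log q^0_\theta|^3<\infty$. Let $t_n/\log n\to\lambda\in(0,\infty)$. Then $d_n\to1$ if $\lambda<1/(1+\rho)$, and $d_n\to0$ if $\lambda>1/(1+\rho)$.*

One initial sweep therefore saves a factor of order $\log n$.

### 3.5 Proof sketch of Theorem 3.2

In Part 1 we treat a bounded number of epochs. We change measure, in the manner of Le Cam (see Le Cam & Yang, 2000), so that all draws are made at $\hat\theta$. The density of the final state is then a conditional expectation of the likelihood ratio given all $n$ stored variables. We evaluate it by running two copies of the algorithm that end with the same stored vector, adapting a device of Hoeffding (1952). The copies turn out to be asymptotically independent given $Y_n$.

In Part 2 we show that the earlier history is forgotten, although some stored variables survive from it. The stored vector has bounded relative entropy with respect to $Q_n$, and the survivors form a sparse random subset. Shearer's inequality shows that they carry almost no information.

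## 4. Examples

We evaluate the limits in closed form for two correctly specified mixtures. No simulation is involved.

### 4.1 The size of a cluster

Consider two known components with unknown weight $\theta$, and let $\varphi=\mathbf 1\{z=1\}$. Then $s$ is a multiple of $\varphi-\mathbb E[\varphi\mid X]$, so $c_\varphi^2=v_\varphi M_\star$. Take $\Gamma=G^{-1}$ and $w_1+w_2=1$. By Corollary 3.5, the sampler's variance of the cluster size, divided by its posterior variance, tends to

$$1-\Big(1-\frac1S\Big)\frac{M_\star}{J_\star+M_\star}\cdot\frac{2w_1}{2w_1+1+M_\star/(SJ_\star)} .$$

For $w_1=\frac12$ and strongly overlapping components with $M_\star=4J_\star$, this gives:

| $S$ | 1 | 2 | 10 | $\infty$ |
|---|---|---|---|---|
| Variance ratio | 1 | 0.9 | 0.7 | 0.6 |
| Posterior mass of the sampler's 95% interval | 0.950 | 0.937 | 0.899 | 0.871 |

The law of $\theta$ is asymptotically exact in every column.

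### 4.2 Burn-in for a Gaussian mixture

Consider a univariate two-component Gaussian mixture with variances $\sigma_1^2<\sigma_2^2$, with all labels initially equal to $1$. As $|x|\to\infty$,

$$\log q^0(x)\sim-\tfrac12x^2(\sigma_1^{-2}-\sigma_2^{-2}),\qquad \log P_\star(|X|>|x|)\sim-\tfrac12x^2\sigma_2^{-2}.$$

Hence $q^0$ has lower tail index $\sigma_1^2/(\sigma_2^2-\sigma_1^2)$. By Theorem 3.6, the cutoff is at $\frac12\log n$ epochs if $\sigma_2^2<2\sigma_1^2$, and at $(1-\sigma_1^2/\sigma_2^2)\log n$ epochs if $\sigma_2^2>2\sigma_1^2$.

## 5. Discussion and Future Work

The right number of Gibbs draws depends on what will be reported. For the global parameter alone, every $S$ is valid under BvM tuning. If the stored latent variables are used jointly, one should take $S=1$. A user of $S>1$ can instead redraw all $n$ latent variables for each retained sample. The error also shrinks as $D\to0$, but then the relaxation time diverges.

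Our results have several limitations. They give no rate in $n$, they keep $d$ fixed, and they concern one regular mode. They also require injected noise and sampling with replacement. It would be useful to know whether any jointly exact tuning survives random reshuffling, which changes both the gradient noise and the ages of the stored variables.

## A. Preliminaries for the Proofs

### A.1 Assumptions

**Assumption A.1.** $\mathbb E\nabla\ell(\theta_\star;X)=0$, $J_\star\succ0$, and $\log\pi_0\in C^2(U)$.

**Assumption A.2.** The support of $r_\theta(\cdot\mid X)$ does not depend on $\theta\in U$. On it, $g_\theta$ is $C^1$ in $\theta$, and $\log r_\theta$ and $\log q_\theta$ are $C^2$. A function $H(X,\omega)\ge1$ bounds the norms of $g_\theta$, $\nabla g_\theta$ and the first two derivatives of both logarithms on $U$. Moreover $\mathbb E\,\kappa(X)<\infty$, where

$$\kappa(X)=\int H(X,\omega)^4\sup_{\theta\in U}r_\theta(\omega\mid X)\,d\omega .$$

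Assumption A.2 holds for every rule $S$ in finite Gaussian mixtures and Gaussian random-effects models when $P_\star$ has all moments, because $\kappa$ then grows polynomially.

Let $\sigma_\theta=\nabla\log r_\theta$. Differentiation under the integral gives

$$\mathbb E[\sigma\mid X,z]=s,\quad \mathbb E\nabla g+\mathbb E[g\sigma^\top]=-J_\star,\quad \mathbb E\nabla\sigma=-\mathbb E[\sigma\sigma^\top],\quad \mathbb E\nabla s=-M_\star. \tag{7}$$

Scores have mean zero, so data processing and Taylor's theorem give, for $\theta,\theta'\in U$,

$$\mathrm{KL}(q_\theta\|q_{\theta'})\le\mathrm{KL}(r_\theta\|r_{\theta'})\le\kappa(X)|\theta-\theta'|^2. \tag{8}$$

We take $U$ small enough that $\|\mathbb E\nabla^2\ell(\theta;X)+J_\star\|\le\lambda_{\min}(J_\star)/4$ on $U$.

### A.2 Technical Lemmas

**Proposition A.3** (a form of Ethier & Kurtz, 1986, Corollary 7.4.2). *Consider Markov chains in a Euclidean space with a common starting point, indexed by $\epsilon\to0$. Suppose that, locally uniformly in the current state $x$, the increment has mean $\epsilon\mathsf b(x)+o(\epsilon)$, covariance $\epsilon\mathsf a(x)+o(\epsilon)$ and fourth moment $o(\epsilon)$. If $\mathsf a$ and $\mathsf b$ are continuous and their martingale problem is well posed, then the chains at times $\lfloor u/\epsilon\rfloor$ converge weakly, as processes, to the corresponding diffusion.*

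**Lemma A.4** (Shearer's inequality; Chung et al., 1986). *Let $Q=\bigotimes q_i$, and let $\mathcal A$ be a random set that contains each index with probability at most $p$. For every law $\nu$, the marginals on $\mathcal A$ satisfy $\mathbb E\,\mathrm{KL}(\nu_{\mathcal A}\|Q_{\mathcal A})\le p\,\mathrm{KL}(\nu\|Q)$.*

*Proof.* Put $\delta_i=\mathbb E_\nu\mathrm{KL}(\nu(z_i\in\cdot\mid z_1,\dots,z_{i-1})\|q_i)$. The chain rule gives $\mathrm{KL}(\nu\|Q)=\sum_i\delta_i$. The chain rule and convexity give $\mathrm{KL}(\nu_{\mathcal A}\|Q_{\mathcal A})\le\sum_{i\in\mathcal A}\delta_i$. ∎

### A.3 Reduction to a fixed data sequence

Consider the first two conditional moments of $(g_\theta,\sigma_\theta,s_\theta,e_\theta)$ under $r_\theta(\cdot\mid X)$, and the conditional means of $\nabla g_\theta,\nabla\sigma_\theta,\nabla s_\theta$ under $r_{\theta'}(\cdot\mid X)$. They are continuous in $(\theta,\theta')\in U^2$ and bounded by a multiple of $\kappa(X)$, as are the conditional covariances. By the uniform strong law, their averages over $X_1,\dots,X_n$ converge uniformly, almost surely. Also $\sum_{i\le n}\kappa_i=O(n)$, where $\kappa_i=\kappa(X_i)$.

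Fix such a data sequence. For large $n$,

$$\sup_{\theta\in U}\Big\|\frac1n\sum_i\nabla^2\ell(\theta;X_i)+J_\star\Big\|\le\tfrac12\lambda_{\min}(J_\star), \tag{9}$$

so $\hat\theta$ exists, is unique, and tends to $\theta_\star$. Constants $C$ below do not depend on $n$, which is always taken large.

Lyapunov's central limit theorem gives $Y_n\Rightarrow\mathcal N(0,\mathrm{Id})$ under $Q_n$. Writing $\|\cdot\|_1$ for the $L^1(\mathfrak m)$ norm, we obtain

$$\|\Lambda_n\phi\|\to\|\phi\|_1\qquad(\phi\in C_c). \tag{10}$$

**Lemma A.5.** *Let the probability measures $\nu_n$ have densities $f_n$ with respect to $d\vartheta\otimes Q_n\otimes\mathcal L(\mathcal R_n)$. Let $f$ be a continuous probability density with respect to $\mathfrak m$. Suppose that for every $\vartheta$, $f_n(\vartheta,\cdot)-f(\vartheta,Y_n)\to0$ in probability under $Q_n\otimes\mathcal L(\mathcal R_n)$. Then the laws of $(\vartheta,\mathbf z)$ reduce to $f\,d\mathfrak m$ independently of $\mathcal R_n$.*

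*Proof.* Take $\phi\in C_c$ with $0\le\phi\le f$. Dominated convergence gives $\int(\phi-f_n)_+\to0$. Hence

$$\|\nu_n-\Lambda_n\phi\otimes\mathcal L(\mathcal R_n)\|=1-\|\Lambda_n\phi\|+2\int(\phi-f_n)_+\to\|f-\phi\|_1 .$$

Such $\phi$ approximate $f$ in $L^1$, so (10) and the triangle inequality extend the bound to all of $C_c$. ∎

## B. Proof of the Main Theorem

### B.1 Notation and stability estimates

Number the visits $v=1,2,\dots$, and let $k(v)$ be the iteration that contains visit $v$. Let $2R$ be the radius of $U$. Let $\bar\vartheta$ be the projection of $\vartheta$ on the centered ball of radius $R\sqrt n$, and put $\theta(\vartheta)=\hat\theta+\bar\vartheta/\sqrt n\in U$.

The *localized chain* makes its draws at $\theta(\vartheta_k)$ and sets

$$\begin{aligned}\vartheta_{k+1}=\vartheta_k&+\frac{D}{\sqrt n}\Big(\sum_{v:\,k(v)=k}g_{\theta(\vartheta_k)}(X_{I_v},\omega_v)+\epsilon\nabla\log\pi_0(\theta(\vartheta_k))\Big)\\&-\epsilon DJ_\star(\vartheta_k-\bar\vartheta_k)+\sqrt{2w_2\epsilon}\,D^{1/2}\xi_k .\end{aligned} \tag{11}$$

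It agrees with the algorithm until $|\vartheta_k|$ first exceeds $R\sqrt n$.

**Lemma B.1.** *There is $c_0\in(0,\frac12]$ such that the localized chain satisfies*

$$\mathbb E|\vartheta_k|^2\le C\big(1+e^{-c_0\epsilon k}|\vartheta_0|^2\big),\qquad \mathbb P\Big(\max_{j\le k}|\vartheta_j|>R\sqrt n\Big)\le C\,\frac{|\vartheta_0|^2+\epsilon k}{n}.$$

*Proof.* By (9), the increment from $\vartheta$ has mean $-\epsilon D(J_\star\vartheta+\mathrm{err})$, where $|\mathrm{err}|\le\frac12\lambda_{\min}(J_\star)|\vartheta|+Cn^{-1/2}$. Its covariance has norm at most $C\epsilon$. Thus $\mathcal V(\vartheta)=\vartheta^\top D^{-1}\vartheta$ satisfies

$$\mathbb E[\mathcal V(\vartheta_{j+1})\mid\vartheta_j]\le(1-c_0\epsilon)\mathcal V(\vartheta_j)+C\epsilon .$$

Iterating gives the first bound. The second is the maximal inequality for the nonnegative supermartingale $\mathcal V(\vartheta_j)+C\epsilon(k-j)$, $j\le k$. ∎

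Under (4) the exit probability tends to zero, so from now on we use the localized chain.

The next estimate uses the shift argument of Arnaudon et al. (2006); see Altschuler & Chewi (2025) for its discrete-time form. Let $\mathcal D_k$ denote all indices and draws of the first $k$ iterations, and let $\mathcal L_x$ denote laws when $\vartheta_0=x$.

**Lemma B.2.** *If $\epsilon k\ge4$, then for all $x,\Delta,\Delta'\in\mathbb R^d$,*

$$\|\mathcal L_x(\mathcal D_k,\vartheta_k+\Delta')-\mathcal L_{x+\Delta}(\mathcal D_k,\vartheta_k)\|\le C(|\Delta|+|\Delta'|),$$

*with $C$ independent of $k$.*

*Proof.* Let $\Delta_j$ move linearly from $\Delta$ to $0$ during the first $\lceil1/\epsilon\rceil$ steps and from $0$ to $\Delta'$ during the last $\lceil1/\epsilon\rceil$ steps. Let it vanish in between. Compare the path $(\vartheta_j+\Delta_j)_j$, where $\vartheta_0=x$, with the chain started at $x+\Delta$. Include the indices and draws in both paths.

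By (8), the indices and draws of step $j$ contribute at most $C\epsilon|\Delta_j|^2$ to the relative entropy. Given them, the next positions are Gaussian with covariance $2w_2\epsilon D$. Their means differ by at most

$$|\Delta_{j+1}-\Delta_j|+C|\Delta_j|\Big(\epsilon+\frac1n\sum_{v:\,k(v)=j}H(X_{I_v},\omega_v)\Big).$$

The expression in parentheses has second moment $O(\epsilon^2)$. By the chain rule, the relative entropy of the paths is at most

$$C\sum_j\big(\epsilon|\Delta_j|^2+\epsilon^{-1}|\Delta_{j+1}-\Delta_j|^2\big)\le C(|\Delta|^2+|\Delta'|^2).$$

Pinsker's inequality completes the proof. ∎

### B.2 The limiting model

Let $\psi=(g,\sigma,y)$. Let $W=(W^g,W^\sigma,W^y)$ be a Brownian motion with covariance $\mathbb E[\psi\psi^\top]$, and let $\bar W$ be an independent standard Brownian motion. For $T\ge4$ and $x\in\mathbb R^d$, define

$$d\vartheta_u=D\,\mathbb E[\nabla g]\,\vartheta_u\,du+D\,dW^g_u+\sqrt{2w_2}D^{1/2}d\bar W_u,\qquad\vartheta_0=x,$$

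$$\log L=\int_0^T\vartheta_u^\top dW^\sigma_u-\frac12\int_0^T\vartheta_u^\top\mathbb E[\sigma\sigma^\top]\vartheta_u\,du,$$

$$Y=Y^\circ_T+\zeta,\qquad Y_t^\circ=\int_0^te^{-(t-u)}dW^y_u .$$

Here $\zeta\sim\mathcal N(0,\frac12(1+e^{-2T})\mathrm{Id})$ is independent of $(W,\bar W)$, so $Y$ is standard normal.

Since $\vartheta$ is Gaussian, Novikov's condition holds on short subintervals, and $\mathbb EL=1$. Let $\gamma_{T,x}=f_{T,x}\,d\mathfrak m$ be the law of $(\vartheta_T,Y)$ after tilting by $L$. By Girsanov's theorem and (7), under the tilted measure

$$\begin{aligned}d\vartheta_u&=-DJ_\star\vartheta_u\,du+D\,d\widetilde W^g_u+\sqrt{2w_2}D^{1/2}d\bar W_u,\\ dY_u^\circ&=(C_s\vartheta_u-Y^\circ_u)\,du+d\widetilde W^y_u,\end{aligned}$$

where $(\widetilde W,\bar W,\zeta)$ has the original law of $(W,\bar W,\zeta)$. Hence $\gamma_{T,x}$ is Gaussian. It is nondegenerate because of $\bar W$ and $\zeta$.

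This linear system is stable, and $\mathbb E[yg^\top]=C_e$. Its stationary covariance blocks therefore solve (1) and

$$C_s\Sigma-\Xi-\Xi J_\star D+C_eD=0,\qquad 2\operatorname{Var}Y^\circ=\mathrm{Id}+C_s\Xi^\top+\Xi C_s^\top .$$

Adding $\operatorname{Var}\zeta\to\frac12\mathrm{Id}$ gives (3). The limit $\gamma=f\,d\mathfrak m$ is also nondegenerate, so

$$\|f_{T,x}-f\|_1\to0\quad\text{as }T\to\infty,\text{ for each }x. \tag{12}$$

### B.3 Part 1: a bounded number of epochs

For $\mathcal B\subset\{1,\dots,n\}$, let $\mathcal R_{\mathcal B}=(I_v\mathbf 1\{I_v\in\mathcal B\})_v$ record the visits to $\mathcal B$.

**Proposition B.3.** *Fix $x$ and $T\ge4$. Start from $\vartheta_0=x$ and $\mathbf z_0\sim Q_n$, and run $k=\lceil T/\epsilon\rceil$ iterations. For any deterministic sets $\mathcal B=\mathcal B_n$ of size $o(n)$, the law of $(\vartheta_k,\mathbf z_k)$ reduces to $\gamma_{T,x}$ independently of $\mathcal R_{\mathcal B}$.*

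*Proof.* Let $m=bk$. Define a measure $\mathbb Q$ by making every draw at $\hat\theta$, while keeping the recursion (11). The law of the chain is $L_n\,d\mathbb Q$, where

$$L_n=\prod_{v\le m}\frac{r_{\theta(\vartheta_{k(v)})}(\omega_v\mid X_{I_v})}{r_{\hat\theta}(\omega_v\mid X_{I_v})}.$$

We work under $\mathbb Q$. The final vector $\mathbf z=\mathbf z_k$ then has law $Q_n$ and is independent of the indices. Let $\mathcal G$ be the $\sigma$-field generated by $\mathbf z$ and $\mathcal R_{\mathcal B}$.

**Step 1: weak convergence.** The vectors $\psi_v=\psi_{\hat\theta}(X_{I_v},\omega_v)$ are i.i.d. They are centered because $\sum_i\nabla\ell(\hat\theta;X_i)=0$. Let $W_n(u)$ and $\bar W_n(u)$ be the sums of $n^{-1/2}\psi_v$ and of $\sqrt\epsilon\,\xi_j$ over the first $\lfloor u/\epsilon\rfloor$ iterations.

For bounded $\vartheta$, visit $v$ contributes $n^{-1/2}Dg_v+O(H/n)$ to the parameter and $n^{-1/2}\vartheta^\top\sigma_v+O(H/n)$ to the log-likelihood ratio. By Taylor's theorem, Section A.3 and (7), the mean increments per iteration are

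$$\epsilon D\,\mathbb E[\nabla g]\vartheta+o(\epsilon)\qquad\text{and}\qquad-\tfrac\epsilon2\vartheta^\top\mathbb E[\sigma\sigma^\top]\vartheta+o(\epsilon).$$

The $O(H/n)$ terms change the covariances by $o(\epsilon)$, and all fourth moments are $O(\epsilon^2)$. The limiting system consists of a linear equation and integrals of its solution, so it is well posed. Proposition A.3 gives

$$(W_n,\bar W_n,\vartheta_k,L_n)\Rightarrow(W,\bar W,\vartheta_T,L). \tag{13}$$

Since $\mathbb EL_n=1=\mathbb EL$, the sequence $L_n$ is uniformly integrable.

**Step 2: conditioning on the stored vector.** Let $F=\int_0^Ta(u)^\top dW_u$ be a linear combination of finitely many values of $W$. Let $F_n=n^{-1/2}\sum_va_v^\top\psi_v$ be the same combination for $W_n$. The $a_v$ are bounded and equal $a(v/n)$ for all but $o(n)$ visits. Put

$$\bar a=\int_0^Te^{-(T-u)}a(u)\,du,\qquad\eta=\mathbb E[y\psi^\top]\bar a=\operatorname{Cov}(Y,F),\qquad\varsigma^2=\operatorname{Var}F-|\eta|^2 .$$

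We claim that

$$\mathbb E[e^{\mathrm iF_n}\mid\mathcal G]-e^{\mathrm i\eta^\top Y_n-\varsigma^2/2}\to0\quad\text{in }L^2. \tag{14}$$

Take a second, primed copy of the run that is conditionally independent given $\mathcal G$. The pairs $(I_v,I_v')$ are i.i.d. A pair equals $(i,i)$ with probability $1/n$ for $i\in\mathcal B$. It equals $(i,j)$ with probability $1/(n(n-|\mathcal B|))$ for $i,j\notin\mathcal B$.

Write $\mathbb E_i$ for expectation under $r_{\hat\theta}(\cdot\mid X_i)$, and let $\mathsf u_i=\mathbb E_i\psi_{\hat\theta}$. Split $F_n=F_n^{(0)}+F_n^{(1)}$, where $F_n^{(0)}=n^{-1/2}\sum_va_v^\top\mathsf u_{I_v}$.

*The index part.* The pair $(F_n^{(0)},F_n'^{(0)})$ is a sum of independent centered vectors whose fourth moments total $O(1/n)$. Since $\sum_i\mathsf u_i=0$,

$$\mathbb E[\mathsf u_{I_v}\mathsf u_{I_v'}^\top]=\frac1n\sum_{i\in\mathcal B}\mathsf u_i\mathsf u_i^\top+\frac{(\sum_{i\in\mathcal B}\mathsf u_i)(\sum_{i\in\mathcal B}\mathsf u_i)^\top}{n(n-|\mathcal B|)} .$$

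This tends to zero by Hölder's inequality. So the pair converges to two independent normals with variance $\int_0^Ta^\top\operatorname{Var}(\mathbb E[\psi\mid X])\,a\,du$.

*The draw part.* Condition on both index sequences. Then $(F_n^{(1)},F_n'^{(1)},Y_n)$ is a sum over $i$ of independent centered vectors. The number of visits to each $i$ has bounded fourth moment, so the fourth moments of the summands have expected total $O(n^{-2}\sum_i\kappa_i)\to0$.

Let $a_{(i)}$ be the value of $a_v$ at the last visit to $i$, or zero if there is none. Let

$$\bar\psi=\mathbb E[\psi\mid X,z]-\mathbb E[\psi\mid X]=(e,s,y).$$

The two copies are linked only through the $z_i$, each of which belongs to the last draw at $i$. With all functions evaluated at $\hat\theta$, the conditional covariances are therefore

$$\begin{aligned}\operatorname{Var}F_n^{(1)}&=\frac1n\sum_va_v^\top\operatorname{Var}_{I_v}(\psi)\,a_v,\\ \operatorname{Cov}(Y_n,F_n^{(1)})&=\frac1n\sum_i\mathbb E_i[y\bar\psi^\top]\,a_{(i)},\\ \operatorname{Cov}(F_n^{(1)},F_n'^{(1)})&=\frac1n\sum_ia_{(i)}^\top\mathbb E_i[\bar\psi\bar\psi^\top]\,a'_{(i)} .\end{aligned}$$

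Resampling one pair $(I_v,I'_v)$ changes each expression by at most $C/n$ times the sum of $\kappa_i^{1/2}$ over the four indices involved. Each of these indices is uniform. By the Efron–Stein inequality, each expression has variance $O(1/n)$.

To find their means, note that

$$\mathbb Ea_{(i)}=\frac1n\sum_v(1-1/n)^{m-v}a_v\to\bar a .$$

For $i\notin\mathcal B$, the visit times to $i$ in the two copies are within $O(1/n)$ in total variation of being independent. The indices in $\mathcal B$ contribute at most $Cn^{-1}\sum_{\mathcal B}\kappa_i^{1/2}\le C(|\mathcal B|/n)^{1/2}\to0$. Hence the three expressions converge in probability to

$$\int_0^Ta^\top\mathbb E\operatorname{Var}(\psi\mid X)\,a\,du,\qquad\eta,\qquad\bar a^\top\mathbb E[\bar\psi\bar\psi^\top]\bar a=|\eta|^2 .$$

The last equality holds because $\bar\psi=\mathbb E[\psi y^\top]y$, by the choice of $y$.

*Combining the parts.* Apply Lyapunov's theorem conditionally on the indices, and then add the index part. The vector $(F_n,F_n',Y_n)$ is asymptotically centered Gaussian, with $F_n$ and $F'_n$ each having limiting variance $\operatorname{Var}F$. By the covariances above, $F_n-\eta^\top Y_n$ and $F'_n-\eta^\top Y_n$ converge to independent $\mathcal N(0,\varsigma^2)$ variables.

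Thus $Z_n=\mathbb E[e^{\mathrm i(F_n-\eta^\top Y_n)}\mid\mathcal G]$ satisfies $\mathbb EZ_n\to e^{-\varsigma^2/2}$ and $\mathbb E|Z_n|^2\to e^{-\varsigma^2}$. This proves (14).

**Step 3: the density of the final state.** Let $\chi$ be bounded and continuous. The continuous function $\bar\chi(y)=\int\chi(\vartheta)f_{T,x}(\vartheta,y)\,d\vartheta$ is a version of $\mathbb E[L\chi(\vartheta_T)\mid Y=y]$. We show that

$$\mathbb E[L_n\chi(\vartheta_k)\mid\mathcal G]-\bar\chi(Y_n)\to0\quad\text{in probability}. \tag{15}$$

The variable $L\chi(\vartheta_T)$ is an integrable function of $(W,\bar W)$. Given $\delta>0$, it is therefore within $\delta$ in $L^1$ of a trigonometric polynomial $\mathcal T$ in finitely many values of $(W,\bar W)$. Let $\mathcal T_n$ be the same polynomial in $(W_n,\bar W_n)$, and let $\bar{\mathcal T}(y)=\mathbb E[\mathcal T\mid Y=y]$. Then:

- By (13) and uniform integrability, $\limsup_n\mathbb E|L_n\chi(\vartheta_k)-\mathcal T_n|\le\delta$.
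- By (14) and the independence of $\bar W_n$ from $(W_n,\mathcal G)$, $\mathbb E[\mathcal T_n\mid\mathcal G]-\bar{\mathcal T}(Y_n)\to0$ in $L^2$.
- Since $Y_n\Rightarrow Y$, $\limsup_n\mathbb E\min\{1,|\bar{\mathcal T}(Y_n)-\bar\chi(Y_n)|\}\le\delta$.

As $\delta$ is arbitrary, (15) follows.

Now let $\chi$ be the $\mathcal N(\vartheta,\delta^2\mathrm{Id})$ density, and let $\xi$ be an independent standard normal vector. The conditional expectation in (15) is the density at $\vartheta$ of $(\vartheta_k+\delta\xi,\mathbf z,\mathcal R_{\mathcal B})$ under the law of the chain. By Lemma A.5, this smoothed law reduces, independently of $\mathcal R_{\mathcal B}$, to $\gamma_{T,x}$ convolved with $\mathcal N(0,\delta^2\mathrm{Id})$ in $\vartheta$.

By Lemma B.2 with $\Delta=0$, smoothing changes the joint law by at most $C\delta$. The convolved density tends to $f_{T,x}$ in $L^1$ as $\delta\to0$, which proves the proposition. ∎

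### B.4 Part 2: long runs

Let $N$ be the set of indices that are never visited in the $k_n$ iterations.

**Proposition B.4.** *Under (4) and a sweep start, $\mu_n$ reduces to $\gamma$ independently of $N$.*

*Proof.* Fix $T\ge4$ and $\delta\in(0,1)$. Split the run after $k'=k_n-\lceil T/\epsilon\rceil$ iterations, and let $\mathcal I$ be the index sequence of the first phase. Let $\mathcal B$ and $\mathcal A$ be the sets not visited in the first and second phase respectively. Then $N=\mathcal A\cap\mathcal B$.

**Step 1: bounded entropy.** Given $\mathcal I$, order the coordinates of $\mathbf z_{k'}$ by the time at which they were drawn. Given everything generated earlier, a coordinate drawn at visit $v$ has law $q_{\theta(\vartheta_{k(v)})}(\cdot\mid X_{I_v})$.

The index $I_v$ is independent of $\vartheta_{k(v)}$. Given both, visit $v$ is the last first-phase visit to $I_v$ with probability $(1-1/n)^{bk'-v}$. The chain rule, convexity and (8) therefore give

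$$\mathbb E\,\mathrm{KL}\big(\mathcal L(\mathbf z_{k'}\mid\mathcal I)\,\|\,Q_n\big)\le Ce^{-\epsilon k'}|\vartheta_0|^2+\frac Cn\sum_{v\le bk'}\Big(1-\frac1n\Big)^{bk'-v}\mathbb E|\vartheta_{k(v)}|^2 .$$

By Lemma B.1 and $c_0\le\frac12$, this is at most $C(1+e^{-c_0\epsilon k'}|\vartheta_0|^2)$. By (4), both this quantity and $\mathbb E|\vartheta_{k'}|^2$ are eventually bounded by a constant that does not depend on $T$.

**Step 2: rounding the parameter.** Let $E_\delta$ be a finite $\delta$-net of the centered ball of radius $1/\delta$. Start the second phase from a point $\hat x\in E_\delta$ nearest to $\vartheta_{k'}$. By Lemma B.2 with $\Delta'=0$, this changes the joint law of the final state and $N$ by at most

$$C\,\mathbb E\min\{1,|\vartheta_{k'}-\hat x|\}\le C\delta .$$

Put $\mathcal H=(\mathcal I,\hat x)$. Conditioning on $\hat x$ increases the expected relative entropy by a conditional mutual information, which is at most $\log|E_\delta|$. Thus

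$$\mathbb E\,\mathrm{KL}\big(\mathcal L(\mathbf z_{k'}\mid\mathcal H)\,\|\,Q_n\big)\le C+\log|E_\delta| .$$

**Step 3: replacing the surviving variables.** Given $\mathcal H$, the indices, draws and parameter path of the second phase are independent of $\mathbf z_{k'}$. The final state uses only the coordinates of $\mathbf z_{k'}$ in $\mathcal A$. The set $\mathcal A$ is independent of $\mathcal H$ and contains each index with probability at most $e^{-T}$.

Replace $\mathbf z_{k'}$ by an independent sample from $Q_n$. By Lemma A.4 and Pinsker's inequality, the joint law of the final state and $N$ changes by at most $\sqrt{2e^{-T}(C+\log|E_\delta|)}$.

**Step 4: applying Part 1.** By Markov's inequality, $|\mathcal B|\le ne^{-\epsilon k'/2}=o(n)$ with probability tending to one. Proposition B.3 holds for every sequence of such sets, and hence uniformly over them.

Apply it to the second phase, conditionally on $\mathcal H$. The set $N$ is a function of $\mathcal B$ and the second-phase record $\mathcal R_{\mathcal B}$. Averaging over $\mathcal H$ gives, for $\phi\in C_c$,

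$$\begin{aligned}\limsup_n\,&\|\mathcal L(\vartheta_{k_n},\mathbf z_{k_n},N)-\Lambda_n\phi\otimes\mathcal L(N)\|\\&\le C\delta+\sqrt{2e^{-T}(C+\log|E_\delta|)}+\max_{x\in E_\delta}\|f_{T,x}-\phi\|_1 .\end{aligned}$$

Let $T\to\infty$, using (12), and then let $\delta\to0$. ∎

### B.5 Completion of the proof

**Arbitrary initial latent variables.** The parameter path and the draws do not depend on $\mathbf z_0$. Changing $\mathbf z_0$ therefore changes only the coordinates in $N$. If $t_n-\log n\to\infty$, then $\mathbb P(N\ne\emptyset)\le ne^{-t_n}\to0$, so $\mu_n$ again reduces to $\gamma$.

**The posterior.** By Taylor's theorem, with (9) providing domination, the posterior density of $\vartheta$ converges pointwise to that of $\mathcal N(0,J_\star^{-1})$. For fixed $\vartheta$, under $Q_n$,

$$\sum_i\log\frac{q_{\hat\theta+\vartheta/\sqrt n}(z_i\mid X_i)}{q_{\hat\theta}(z_i\mid X_i)}=\vartheta^\top C_s^\top Y_n-\tfrac12\vartheta^\top M_\star\vartheta+o_p(1).$$

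To see this, expand to second order. The variance of $n^{-1/2}\sum_is_{\hat\theta}(X_i,z_i)-C_s^\top Y_n$ tends to zero. The quadratic term has variance $O(1/n)$, and its mean converges by (7). Since $M_\star=C_s^\top C_s$, Lemma A.5 shows that $\Pi_n$ reduces to $\gamma_\star=f_\star\,d\mathfrak m$.

**Parts 1–3.** We now have $\limsup_n\|\mu_n-\Pi_n-\Lambda_n\phi\|\le\|f-f_\star-\phi\|_1$ for every $\phi\in C_c$. Part 1 follows from (10) on letting $\phi\to f-f_\star$. Part 2 follows in the same way after integrating out $\vartheta$.

For part 3, write $Y_n=Y_n'+Y_n''$, where $Y_n'$ contains the first $l_n$ terms. Under $Q_n$ these are independent, with limits $Y'\sim\mathcal N(0,\alpha\mathrm{Id})$ and $Y''\sim\mathcal N(0,(1-\alpha)\mathrm{Id})$. By uniform continuity of $\phi$, the norm of the relevant marginal of $\Lambda_n\phi$ tends to

$$\int\mathbb E\,\big|\mathbb E[\phi(\vartheta,Y'+Y'')\mid Y']\big|\,d\vartheta .$$

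Let $\phi\to f-f_\star$. Given $Y'+Y''=Y$, the law of $Y'$ is $\mathcal N(\alpha Y,\alpha(1-\alpha)\mathrm{Id})$, which identifies the limit as stated. ∎

## C. Proofs of the Remaining Results

### C.1 Proof of Corollary 3.3

Choose $\delta_n\to0$ with $\mu_n(|\theta-\theta_\star|>\delta_n)\to0$, and take $t_n\sim(2+2/c_0)\log n$. Theorem 3.2 applies to every sequence of initial states with $|\theta_0-\theta_\star|\le\delta_n$, and hence uniformly over them. Integrate over an initial state drawn from $\mu_n$ and use invariance. ∎

### C.2 Proof of Theorem 3.4

The $\vartheta$-marginals of $\gamma$ and $\gamma_\star$ agree if and only if (2) holds. In that case

$$C_s\Sigma+C_eD=C_sJ_\star^{-1}(\mathrm{Id}+J_\star D)-(C_s-C_e)D .$$

Since $D(\mathrm{Id}+J_\star D)^{-1}=(J_\star+D^{-1})^{-1}$, this gives (6). So $\Xi=\Xi_\star$ if and only if $C_e=C_s$, and then $V=V_\star$ by (3).

The equality $C_e=C_s$ means that $e=s$ almost surely, which is (5). Under (5),

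$$G=I_\star+M_\star+\mathbb E\operatorname{Var}(g\mid X,z)\succeq I_\star+M_\star .$$

For rule $S$ we have $C_e=C_s/S$. If the $\theta$-marginal is exact, then (2) holds, and (3) and (6) give

$$V=V_\star-(1-1/S)\,C_s(J_\star+D^{-1})^{-1}C_s^\top. \tag{16}$$

When $S>1$ and $M_\star\neq0$, this differs from $V_\star$. By part 2 of Theorem 3.2, the $\mathbf z$-marginal is not exact. ∎

### C.3 Proof of Corollary 3.5

Let $\eta=\mathbb E[y\varphi]$. Under $Q_n$, Lyapunov's theorem gives $(Y_n,T_n)\Rightarrow(Y,\eta^\top Y+Z)$, where $Z\sim\mathcal N(0,v_\varphi-|\eta|^2)$ is independent of $Y$.

Integrate a bounded continuous function of $T_n$ against $\Lambda_n\phi$ and let $\phi\to f$. This shows that under $\mu_n$ the limit of $T_n$ is $\eta^\top Y+Z$ with $Y\sim\mathcal N(0,V)$. Its variance is $v_\varphi+\eta^\top(V-\mathrm{Id})\eta$. The same holds under $\Pi_n$ with $V_\star$ in place of $V$. Since $C_s^\top\eta=c_\varphi$, the result follows from (16). ∎

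### C.4 Proof of Theorem 3.6

**Reduction to product measures.** The state is obtained from that of a sweep start by overwriting $z_i$ with $z^0(X_i)$ for $i\in N$. By Proposition B.4 and joint exactness, the sweep-start state and $N$ have joint law within $o(1)$ of $\Pi_n\otimes\mathcal L(N)$.

Let $m=bk_n$ and $p=(1-1/n)^m\sim e^{-t_n}$. We use Corollary 2.C.2 of Barbour et al. (1992): a sum $K$ of negatively related indicators is within $1-\operatorname{Var}K/\mathbb EK$ in total variation of the Poisson law with the same mean. Independent indicators are negatively related, and so are the indicators of empty boxes under uniform allocation.

For $\mathrm{Bin}(n,p)$ this bound equals $p$. For $|N|$ it equals

$$np\Big[1-\Big(1-\frac1n\Big)\Big(1-\frac1{(n-1)^2}\Big)^m\Big]=O\big((1+t_n)p\big)\to0 .$$

Given its size, $N$ is uniform. We may therefore replace $N$ by a set that contains each index independently with probability $p$.

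It follows that, up to $o(1)$, $d_n$ is the posterior mean of

$$d_{\rm TV}\Big(\bigotimes_i\big[(1-p)\,q_\theta(\cdot\mid X_i)+p\,\delta_{z^0(X_i)}\big],\ \bigotimes_iq_\theta(\cdot\mid X_i)\Big). \tag{17}$$

The posterior density of $\vartheta$ converges in $L^1$, so it suffices to find the limit of (17) at $\theta=\hat\theta+\vartheta/\sqrt n$ for fixed $\vartheta$. What remains is a product-measure calculation of the kind in Diaconis et al. (1990) and Barrera et al. (2006). Write $q_i^0=q^0_\theta(X_i)$.

**Part 1.** Here (17) equals $1-(1-p)^n$, and $np\to e^{-c}$.

**Part 2.** The likelihood ratio in (17) is $\prod_i(1+p\chi_i)$, where $\chi_i=\mathbf 1\{z_i=z^0(X_i)\}/q_i^0-1$. Under the second measure, the $\chi_i$ are independent and centered, with variances $1/q_i^0-1$. The averages of these variances tend to $\tau^2$ by the uniform strong law. Integrability of $\sup_U1/q^0_\theta$ gives Lindeberg's condition.

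Since $p\sqrt n\to e^{-c}$, we obtain

$$\sum_ip\chi_i\Rightarrow\mathcal N(0,\tau^2e^{-2c}),\qquad\sum_ip^2\chi_i^2\to\tau^2e^{-2c},\qquad\max_i|p\chi_i|\to0,$$

the last two in probability. The likelihood ratio thus converges in law to $\exp(\tau e^{-c}Z-\tau^2e^{-2c}/2)$, with $Z$ standard normal. Hence (17) tends to

$$\mathbb E\big(1-e^{\tau e^{-c}Z-\tau^2e^{-2c}/2}\big)_+=2\Phi(\tau e^{-c}/2)-1 .$$

**Part 3.** For $p\le\frac12$, the squared Hellinger distance between the $i$th factors of (17) is within constant multiples of $p^2(1-q_i^0)/(p+q_i^0)$. So (17) tends to $0$ if the sum of these terms tends to $0$, and to $1$ if the sum diverges.

The law of the iterated logarithm and (9) give $|\theta-\theta_\star|=O(n^{-1/3})$. The third-moment assumption gives $\max_{i\le n}\sup_U|\nabla\log q^0_\theta(X_i)|=o(n^{1/3})$. Hence $q_i^0/q^0_{\theta_\star}(X_i)\to1$ uniformly in $i$. Also $p=n^{-\lambda+o(1)}$.

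If $\lambda>1/(1+\rho)$, choose $\rho'\in(0,\rho)$ with $\lambda(1+\rho')>1$. Then $\mathbb E(q^0)^{-\rho'}<\infty$, and the sum is at most

$$p^{1+\rho'}\sum_i(q_i^0)^{-\rho'}=O(np^{1+\rho'})\to0 .$$

If $\lambda<1/(1+\rho)$, choose $\lambda'>\lambda$ with $\lambda+\rho\lambda'<1$. By Chernoff's bound and the Borel–Cantelli lemma, almost surely $n^{1-\rho\lambda'+o(1)}$ indices satisfy $q^0_{\theta_\star}(X_i)\le n^{-\lambda'}$. Each contributes at least $p/4$ for large $n$, so the sum diverges. ∎
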